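\documentclass{amsart}
\usepackage{amssymb}
\numberwithin{equation}{section}
\newtheorem{thm}[equation]{Theorem}
\newtheorem{cor}[equation]{Corollary}
\newtheorem{lem}[equation]{Lemma}
\theoremstyle{remark}
\newtheorem{rem}[equation]{Remark}
\newcommand{\bR}{\mathbb R}
\newcommand{\bZ}{\mathbb Z}
\newcommand{\cO}{\mathcal O}
\DeclareMathOperator{\cay}{cay}

\begin{document}

\title[Equidistributed nets from every base point]{Generating an optimally equidistributed net from every point of a sphere using one list of rotations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask how well a single list of $N$ rotations can equidistribute all points of $S^n$. For $n\ge2$ we construct positively weighted lists for which every orbit integrates functions of H\"older smoothness $s$ with error $O(N^{-s/n})$, for all $0<s<n$. This is the best order for any $N$ points. For even $n$ the threshold is sharp: when $s>n$, every positively weighted list has an orbit with error at least of order $N^{-(s+1)/(n+1)}$, and on $S^2$ this order is attained. We also show that the rational rotations of bounded height, with equal weights, equidistribute every point of $S^2$ to within $O(N^{-1/2})$ in $1$-Wasserstein distance. This removes the factor $\sqrt{\log N}$ from the bound given by random rotations or by Hecke operators. The constants depend on $n$ and $s$.
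\end{abstract}

\maketitle

\section{Introduction}

This article concerns nets on the unit sphere $S^n$ obtained by applying a list of rotations to a base point. In \cite{CN}, Chakraborty and Narayanan take the list of all words of a given length in a few random rotations, and use the resulting net to integrate Lipschitz functions. Their list is chosen without looking at the base point, and their operator norm estimate serves all base points at once. If the base point were known in advance, any configuration of $N$ points could be produced by $N$ rotations. We ask: \emph{what is lost by requiring one list to work for every base point?} We show that, up to constants, nothing is lost for integrands with fewer than $n$ derivatives. On even-dimensional spheres, a power of $N$ is lost for integrands with more than $n$ derivatives.

An \emph{$N$-rule} is a probability measure $\mu$ on $SO_{n+1}$ supported on at most $N$ rotations. We write $\mu x$ for its image under $w\mapsto wx$, and $\sigma$ for the uniform probability measure on $S^n$. For a probability measure $\nu$ on $S^n$ and $s>0$, put
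\[
e_s(\nu)=\sup_{\|f\|_{C^s}\le1}\Big|\int f\,d\nu-\int f\,d\sigma\Big|,
\]
where $C^s$ is the H\"older class recalled in Section 2. Thus $e_1(\nu)$ is comparable to the Wasserstein distance $W_1(\nu,\sigma)$. By Bakhvalov's argument \cite{Bak}, every $\nu$ supported on $N$ points obeys the volumetric bound
\begin{equation}\label{volumetric}
e_s(\nu)\ge c_{n,s}N^{-s/n}.
\end{equation}
The spherical designs of Bondarenko, Radchenko and Viazovska \cite{BRV} attain this order for every $s$.

Independent Haar rotations turn any base point into independent uniform points. Such points attain the order \eqref{volumetric} when $s<n/2$; see Dudley \cite{Dud} and Kloeckner \cite{Klo}. They cannot attain it when $s>n/2$, since a single integrand already has error of order $N^{-1/2}$. Lipschitz functions in dimension two lie on the border. There, as Ajtai, Koml\'os and Tusn\'ady discovered \cite{AKT}, the error has order $\sqrt{\log N/N}$.

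In \cite{LPS}, Lubotzky, Phillips and Sarnak constructed $N$ rotations of $S^2$ whose averaging operator has norm $2\sqrt{N-1}/N$ on functions of mean zero. This is the least possible norm for a symmetric list; see also \cite{PP}. Borda \cite{Bor} deduced that these lists have optimal $W_1$ distance from Haar measure on $SO_3$. For their orbits on $S^2$, the smoothing inequality \cite[Theorem 7]{BC} again gives $O(\sqrt{\log N/N})$. We know of no better earlier bound valid for all base points. Wasserstein estimates for particular arithmetic configurations on spheres appear in \cite{BG,BuG}. The full lists of words in a fixed alphabet miss \eqref{volumetric} by a power whenever $s\ge n/2$ (Remark \ref{words}).

Here are our three main results, numbered as in Sections 3, 4 and 5.

\medskip
\noindent{\bf Theorem \ref{upper}:}
\emph{Let $n\ge2$ and $\delta\in(0,1)$. There is an integer $A=A(n)$ such that, for each prime $P$, a uniformly random residue modulo $P$ determines an $N$-rule $\mu$, $N=AP$, with the following property. With probability at least $1-\delta$, for all $x\in S^n$, all $0<s<n$ and all $1\le p<n$,}
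\[
e_s(\mu x)\le C_{n,s}\,\delta^{-1}N^{-s/n},\qquad W_p(\mu x,\sigma)\le C_{n,p}\,\delta^{-1/p}N^{-1/n}.
\]

\noindent{\bf Theorem \ref{lower}:}
\emph{Let $n\ge2$ be even and $s\ge n$. Every $N$-rule $\mu$ satisfies}
\[
\int_{S^n}e_s(\mu x)\,d\sigma(x)\ge c_{n,s}\,N^{-(s+1)/(n+1)}.
\]

\noindent{\bf Theorem \ref{rational}:}
\emph{For $R\ge1$, let $\Gamma_R$ be the set of rotations $x\mapsto qxq^{-1}$ of $S^2$, where $q$ is a Hurwitz quaternion with $0<|q|\le R$. Let $\mu$ be the uniform probability measure on $\Gamma_R$. Then, with an absolute constant $C$,}
\[
W_1(\mu x,\sigma)\le C\,|\Gamma_R|^{-1/2}\qquad\text{\emph{for all }}x\in S^2.
\]

Since $(s+1)/(n+1)<s/n$ exactly when $s>n$, the first two theorems locate the threshold on every even-dimensional sphere. On $S^2$ an explicit rule matches the lower bound (Theorem \ref{grid}), so that
\begin{equation}\label{twosphere}
\inf_{N\text{-rules }\mu}\ \sup_{x\in S^2}e_s(\mu x)\asymp_s
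\begin{cases}N^{-s/2},&0<s<2,\\ N^{-(s+1)/3},&s>2.\end{cases}
\end{equation}

The upper bounds come from one observation. In Cayley coordinates, or in quaternions, the rotations carrying $x$ to $y$ form a flat subspace. If the list comes from a lattice, the error in counting orbit points near $y$ is therefore governed by dual vectors in a thin slab, and for most $y$ there are none. At scale $r$ the relative error has $L^1$ norm about $(Nr^n)^{-1}$, against $(Nr^n)^{-1/2}$ for independent points. The lower bound comes from the fact that every rotation of an even-dimensional sphere has a fixed point.

As in \cite{CN}, little randomness is needed: the first construction draws one integer smaller than $N$, and the constructions on $S^2$ draw none. Unlike \cite{CN}, we treat $n$ as fixed and do not track the dependence of constants on it.

\section{Smoothing on the sphere}

This section fixes notation and reduces our estimates to one scale at a time. Distances are Euclidean in $\bR^{n+1}$, and balls are closed. The notation $U\lesssim V$ means $U\le CV$, where $C$ may depend on $n,s,p$ and on the integer $M$ below, but never on the base point. A \emph{dyadic scale} is a number $2^{-j}$ with $j\ge1$. Sums over $r$ run over dyadic scales.

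Write $s=j+\alpha$ with $j\ge0$ an integer and $0<\alpha\le1$. For $f:\bR^{n+1}\to\bR$, the norm $\|f\|_{C^s}$ is the largest of the sup norms of the derivatives of order at most $j$ and the $\alpha$-H\"older constants of the derivatives of order $j$. Call $f$ \emph{$(r,M)$-smooth} if $|\partial^\gamma f|\le r^{-|\gamma|}$ for $|\gamma|\le M$. We use three standard facts.

\begin{enumerate}
\item[(a)] If $r\le1$ and $f$ is $(r,\lceil s\rceil)$-smooth, then $\|f\|_{C^s}\lesssim r^{-s}$.
\item[(b)] Fix a smooth $\phi$ with $1_{B(0,1)}\le\phi\le1_{B(0,2)}$. If the balls $B(y_i,2r_i)$ are disjoint and $r_i\le1$, then $\sum_ir_i^s\phi((\cdot-y_i)/r_i)$ has $C^s$ norm $\lesssim1$.
\item[(c)] If $\|f\|_{C^s}\le1$ and $r_0$ is a dyadic scale, then $f=f_*+C\sum_{r\ge r_0}r^sf_r$, where $\|f_*\|_\infty\le Cr_0^s$ and each $f_r$ is $(r,M)$-smooth.
\end{enumerate}
For (c), take a smooth compactly supported $\varphi$ of integral one whose moments of orders $1,\dots,\lceil s\rceil$ vanish, and let $\varphi_r$ be its dilate of integral one. Taylor's formula gives $|f-f*\varphi_r|\lesssim r^s$ and $|\partial^\gamma(f*\varphi_r-f*\varphi_{2r})|\lesssim r^{s-|\gamma|}$. Now telescope from $r_0$ to $1/2$.

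Fix a smooth $\kappa:[0,\infty)\to[0,1]$ with $\kappa(0)=1$ that vanishes on $[1,\infty)$. For $0<r\le1/2$ and $y',y\in S^n$, let
\[
K_r(y',y)=c_rr^{-n}\kappa\big(|y'-y|^2/r^2\big),
\]
where $c_r\asymp1$ is chosen so that $\int K_r(y',y)\,d\sigma(y)=1$. For a finite positive measure $\nu$ on $S^n$ of mass $|\nu|$, put
\[
K_r\nu(y)=\int K_r(y',y)\,d\nu(y'),\qquad E_\nu(r)=\big\|K_r\nu-|\nu|\big\|_{L^1(\sigma)}.
\]
Let $\mathcal T_p(\nu)$ be the least value of $\int|y-y'|^p$ over couplings of $\nu$ and $|\nu|\sigma$. For a probability measure, this is $W_p(\nu,\sigma)^p$. The next lemma is a version, with kernels in place of partitions, of the multiscale bound of \cite{Dud,WB}.

\begin{lem}\label{coupling}
For $p\ge1$ and dyadic scales $r_0\le r_1$,
\[
\mathcal T_p(\nu)\lesssim r_0^p|\nu|+\sum_{r_0\le r<r_1}r^pE_\nu(r)+E_\nu(r_1).
\]
\end{lem}

\begin{proof}
Start two populations of particles, distributed as $\nu$ and $|\nu|\sigma$. For $r=r_0,2r_0,\dots,r_1$ in turn, move each unmatched particle by one step of the Markov kernel $K_r$. Then match as much mass as possible between particles of the two populations that occupy the same position.

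Matching removes equal measures from both populations. Hence, after stage $r$, the difference of the unmatched measures has density $K_r\cdots K_{2r_0}K_{r_0}\nu-|\nu|$. The unmatched measures are mutually singular, so each has mass at most the $L^1$ norm of this density. The operators $K_r$ are zonal convolutions; they commute, preserve constants and contract $L^1$. The unmatched mass is therefore at most $E_\nu(r)$.

Two particles matched at stage $r$ started at distance at most $2(r_0+\dots+r)\le4r$. The mass matched at that stage is at most $|\nu|$ if $r=r_0$, and at most $E_\nu(r/2)$ otherwise. Match what remains at the end arbitrarily, at distance at most $2$. The starting positions of the matched pairs form the required coupling.
\end{proof}

\section{Equidistribution and Hausdorff distance}

Let $m=n(n+1)/2$. Identify the skew-symmetric matrices of order $n+1$ with $\bR^m$ through their entries above the diagonal. The Euclidean norm $|X|$ is then invariant under orthogonal conjugation and dominates the operator norm. The Cayley transform
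\[
\cay(X)=(I-X)^{-1}(I+X)
\]
is a chart of $SO_{n+1}$ around the identity. It satisfies $|\cay(X)x-x|\le2|X|$ for $x\in S^n$, and
\begin{equation}\label{flat}
\cay(X)x-y=(I-X)^{-1}\big(x-y+X(x+y)\big).
\end{equation}
By a partition of unity, we fix rotations $g_1,\dots,g_A$ and smooth functions $\chi_a\ge0$ supported in $\{|X|\le1/10\}$, with $\chi_a(0)>0$, such that the Haar probability measure satisfies
\begin{equation}\label{haar}
\int_{SO_{n+1}}h(g)\,dg=\sum_{a=1}^A\int_{\bR^m}h(g_a\cay(X))\,\chi_a(X)\,dX.
\end{equation}
Let $\Lambda$ be a lattice containing $\bZ^m$ with index $P$, and let $\Lambda^*\subset\bZ^m$ be its dual. Define
\[
\tilde\mu_\Lambda=\frac1P\sum_{a=1}^A\sum_{X\in\Lambda}\chi_a(X)\,\delta_{g_a\cay(X)},\qquad \mu_\Lambda=\tilde\mu_\Lambda/|\tilde\mu_\Lambda|.
\]
The cube $[-\frac12,\frac12)^m$ contains $P$ points of $\Lambda$, so $\mu_\Lambda$ is an $AP$-rule.

For $z\in S^n$, let $V_z=\{vz^T-zv^T:v\perp z\}$. Its orthogonal complement is $\{X:Xz=0\}$, and $X\mapsto Xz$ is an isometry from $V_z$ onto $z^\perp$. Write $\xi'_z$ and $\xi''_z$ for the components of $\xi\in\bR^m$ in $V_z$ and $V_z^\perp$. For an integer $M>m$, set
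\[
B_r(\xi,z)=\big(1+r|\xi'_z|+|\xi''_z|\big)^{-M},\qquad
D_\Lambda(r)=\sum_{\xi\in\Lambda^*\setminus\{0\}}\int_{S^n}B_r(\xi,z)\,d\sigma(z).
\]
The quantity $D_\Lambda(r)$ involves no base point, yet it controls all of them.

\begin{lem}\label{onescale}
Let $0<r\le1/2$, let $x\in S^n$, and let $f$ be $(r,M)$-smooth. Then
\[
\int_{S^n}\Big|\int_{S^n} f(y')K_r(y',y)\,d(\mu_\Lambda x-\sigma)(y')\Big|\,d\sigma(y)\lesssim D_\Lambda(r).
\]
In particular, $\big|\int f\,d(\mu_\Lambda x-\sigma)\big|\lesssim D_\Lambda(r)$ and $E_{\mu_\Lambda x}(r)\lesssim D_\Lambda(r)$.
\end{lem}

\begin{proof}
We first prove the inequality for $\tilde\mu_\Lambda$. By \eqref{haar} we may treat each $a$ separately. After rotating $f$ and $y$, we may assume $g_a=I$. Put
\[
F_y(X)=\chi_a(X)\,f(\cay(X)x)\,K_r(\cay(X)x,y).
\]
By Poisson summation, the contribution to the inner integral is
\begin{equation}\label{poisson}
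\frac1P\sum_{X\in\Lambda}F_y(X)-\int_{\bR^m}F_y=\sum_{\xi\in\Lambda^*\setminus\{0\}}\widehat{F_y}(\xi).
\end{equation}
The function $F_y$ vanishes unless $|x-y|\le r+1/5<1$. Assume this, so that $1\le|x+y|\le2$, and let $z=(x+y)/|x+y|$. Since $y-x\perp z$, there is $X_0\in V_z$ with $X_0(x+y)=y-x$. Use the coordinates
\[
X=X_0+rU+Y,\qquad U\in V_z,\quad Y\in V_z^\perp.
\]
Then \eqref{flat} becomes
\[
\frac{\cay(X)x-y}{r}=|x+y|\,(I-X)^{-1}Uz.
\]
On the support of $F_y$, the left side has norm at most one and $|X|\le1/10$. Hence $|U|\le2$ and $|Y|\le1$ there. The right side has bounded derivatives of every order in $(U,Y)$ on this set. So $r^nF_y$, as a function of $(U,Y)$, has bounded support and bounded derivatives up to order $M$. The change of variables has Jacobian $r^n$, and integration by parts gives
\[
|\widehat{F_y}(\xi)|\lesssim B_r(\xi,z).
\]
The map $y\mapsto z$ halves the geodesic distance to $x$. In polar coordinates about $x$, one sees that it pushes $\sigma$ forward to a measure at most $2^n\sigma$. Integrating the absolute value of \eqref{poisson} in $y$ now proves the inequality for $\tilde\mu_\Lambda$.

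Taking $f=1$ shows that $\big||\tilde\mu_\Lambda|-1\big|\lesssim D_\Lambda(r)$. This number is the total variation of $\mu_\Lambda-\tilde\mu_\Lambda$, so the inequality passes to $\mu_\Lambda$. The last two assertions follow by removing the absolute value and by taking $f=1$, respectively.
\end{proof}

Combining Lemma \ref{onescale} with fact (c), and with Lemma \ref{coupling} for $r_1=1/2$, we obtain for every $x$ and every dyadic scale $r_0$
\begin{equation}\label{master}
e_s(\mu_\Lambda x)\lesssim r_0^s+\sum_{r\ge r_0}r^sD_\Lambda(r),\qquad
W_p(\mu_\Lambda x,\sigma)^p\lesssim r_0^p+\sum_{r\ge r_0}r^pD_\Lambda(r).
\end{equation}
We choose $\Lambda$ by the averaging argument for good lattice points of Korobov \cite{Kor} and Hlawka \cite{Hla}.

\begin{thm}\label{upper}
Let $n\ge2$ and $\delta\in(0,1)$. Let $P$ be prime, let $b$ be uniform in $\{0,\dots,P-1\}$, and put
\[
\Lambda=\bZ^m+\bZ\cdot P^{-1}(1,b,\dots,b^{m-1}),\qquad N=AP.
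\]
With probability at least $1-\delta$, for all $x\in S^n$, all $0<s<n$ and all $1\le p<n$,
\[
e_s(\mu_\Lambda x)\le C_{n,s}\,\delta^{-1}N^{-s/n},\qquad W_p(\mu_\Lambda x,\sigma)\le C_{n,p}\,\delta^{-1/p}N^{-1/n}.
\]
\end{thm}

\begin{proof}
Take $M=m+1$, and let $r_0$ be the largest dyadic scale not exceeding $P^{-1/n}$. A vector $\xi\in\bZ^m$ belongs to $\Lambda^*$ exactly when $\sum_i\xi_ib^{i-1}\equiv0\pmod P$. If $\xi\notin P\bZ^m$, this has probability at most $m/P$.

The function $B_r(\cdot,z)$ varies by a bounded factor on each unit cube. Since $\dim V_z=n$,
\[
\sum_{\xi\in\bZ^m}B_r(\xi,z)\lesssim\int_{\bR^m}B_r(\xi,z)\,d\xi\lesssim r^{-n}.
\]
Also $B_r(\xi,z)\le(r|\xi|)^{-M}$, so the nonzero vectors of $P\bZ^m$ contribute $\lesssim(rP)^{-M}$. For $r\ge r_0$ we have $rP\ge1/2$, and this contribution is $\lesssim(Pr^n)^{-1}$. Thus
\begin{equation}\label{meanD}
\mathbb E\,D_\Lambda(r)\lesssim\frac1{Pr^n}\qquad(r_0\le r\le1/2).
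\end{equation}
It follows that $\sum_j(j+1)^{-2}2^{jn}D_\Lambda(2^jr_0)$, summed over $j\ge0$ with $2^jr_0\le1/2$, has bounded expectation. By Markov's inequality, with probability at least $1-\delta$,
\[
D_\Lambda(2^jr_0)\lesssim\delta^{-1}(j+1)^22^{-jn}\quad\text{for all such }j.
\]
Insert this in \eqref{master}. The series $\sum_j(j+1)^22^{j(s-n)}$ converges for $s<n$, and likewise with $p$ in place of $s$.
\end{proof}

On $S^2$ the cubic lattice suffices, and it also handles smoother integrands.

\begin{thm}\label{grid}
Let $n=2$, let $L\ge2$ be an integer, and put $\Lambda=L^{-1}\bZ^3$ and $N=AL^3$. For all $x\in S^2$,
\[
e_s(\mu_\Lambda x)\lesssim
\begin{cases}N^{-s/2},&0<s<2,\\ N^{-1}\log N,&s=2,\\ N^{-(s+1)/3},&s>2.\end{cases}
\]
Moreover, $W_p(\mu_\Lambda x,\sigma)\lesssim N^{-1/2}$ for $1\le p<2$.
\end{thm}

\begin{proof}
Take $M>s+4$. Identify a skew-symmetric matrix with its axis vector in $\bR^3$. Then $|\xi''_z|=|\langle\xi,z\rangle|$, which is uniformly distributed on $[0,|\xi|]$ when $z$ has law $\sigma$. Hence
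\[
\int B_r(\xi,z)\,d\sigma(z)\le(1+r|\xi|)^{2-M}\int\frac{d\sigma(z)}{(1+|\langle\xi,z\rangle|)^2}\le\frac{(1+r|\xi|)^{2-M}}{|\xi|}.
\]
Summing over the nonzero vectors of $\Lambda^*=L\bZ^3$ gives
\[
D_\Lambda(r)\lesssim L^{-3}r^{-2}(1+rL)^{4-M}.
\]
Apply \eqref{master} with $r_0\asymp L^{-3/2}$. For $s<2$ the sum is dominated by $r=r_0$, and similarly for $p<2$. For $s=2$ there are $O(\log L)$ terms, each $\lesssim L^{-3}$. For $s>2$ the sum is dominated by $r\asymp1/L$ and is $\lesssim L^{-s-1}$, while $r_0^s\lesssim L^{-s-1}$ too.
\end{proof}

Small Wasserstein distance allows a few large holes. They can be filled for all base points simultaneously.

\begin{cor}\label{net}
For $n\ge2$ and $0<\epsilon<1$ there is an $N$-rule $\mu$ with $N\le C_n\epsilon^{-n}$ such that, for every $x\in S^n$, the support of $\mu x$ is within Hausdorff distance $\epsilon$ of $S^n$ and $W_1(\mu x,\sigma)\le\epsilon$.
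\end{cor}

\begin{proof}
For $v\in S^n$, let $\tau_v=I-2vv^T$, so that $\|\tau_v-\tau_{v'}\|\le2|v-v'|$. Fix one such reflection $\tau$. For any $x,y\in S^n$, some $\tau_v$ carries $\tau x$ to $y$. Thus the rotations $\tau_v\tau$, with $v$ in an $(\epsilon/2)$-net of size $O(\epsilon^{-n})$, turn every $x$ into an $\epsilon$-net. Give them total weight $\epsilon/4$. Give the remaining weight to a rule from Theorem \ref{upper} with $W_1$ error at most $\epsilon/2$; by Bertrand's postulate, it can be taken of size $O(\epsilon^{-n})$.
\end{proof}

\section{A lower bound from spherical harmonics}

We use a kernel whose off-diagonal terms can be discarded by positivity, as in the method of Delsarte, Goethals and Seidel \cite{DGS}. Here positivity appears only after averaging over the base point.

\begin{lem}\label{kernel}
Let $n$ be even and $0<r\le1/2$. There is a smooth function $\Psi(y,y')$ on $\bR^{n+1}\times\bR^{n+1}$, depending only on $|y-y'|$, with these properties.
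\begin{enumerate}
\item[(i)] $\int\Psi(x,gx)\,d\sigma(x)\ge0$ for all $g\in SO_{n+1}$, and $\Psi(x,x)\gtrsim r^{-n}$.
\item[(ii)] $\big|\int\Psi(y,y')\,d\sigma(y)\big|\lesssim r$ for $y'\in S^n$.
\item[(iii)] $|\partial_y^\gamma\Psi(y,y')|\le C_{n,\gamma}\,r^{1-|\gamma|}(r+|y-y'|)^{-n-1}$ for all $\gamma$.
\end{enumerate}
\end{lem}

\begin{proof}
Consider the Poisson kernel
\[
Q_t(y,y')=\frac{1-e^{-2t}}{\big((1-e^{-t})^2+e^{-t}|y-y'|^2\big)^{(n+1)/2}}.
\]
On $S^n$ it acts as $e^{-td}$ on the space $H_d$ of spherical harmonics of degree $d$. The homogeneous polynomials of degree $d$ decompose as $H_d\oplus H_{d-2}\oplus\cdots$, so
\[
\int Q_t(x,gx)\,d\sigma(x)=\sum_{d\ge0}e^{-td}\operatorname{tr}(g|H_d)=\frac{1-e^{-2t}}{\det(I-e^{-t}g)}.
\]
Since $n$ is even, the eigenvalues of $g$ are $1,e^{\pm i\theta_1},\dots,e^{\pm i\theta_{n/2}}$. The eigenvalue $1$ cancels the factor $1-e^{-t}$ of the numerator. With $a(t)=e^{-nt/2}/(1+e^{-t})$, we get
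\[
a(t)\int Q_t(x,gx)\,d\sigma(x)=\prod_{j=1}^{n/2}\frac1{2\cosh t-2\cos\theta_j}.
\]
For every $g$, the right side decreases in $t$. For $g=I$ it equals $(2\sinh(t/2))^{-n}$. Hence $\Psi=a(r)Q_r-a(2r)Q_{2r}$ satisfies (i). Its mean is $a(r)-a(2r)$, which gives (ii). Differentiating the formula for $Q_t$ gives (iii).
\end{proof}

\begin{lem}\label{energy}
Let $\Psi$ be as above and $s\ge n$. Every probability measure $\nu$ on $S^n$ satisfies
\[
\iint\Psi\,d\nu\,d\nu\lesssim r+r^{-s}e_s(\nu).
\]
\end{lem}

\begin{proof}
Choose $H=H(n)\ge1$ such that $\sigma(B(y,2t))\le Ht^n/2$ for all $y\in S^n$ and $t>0$. For $y\in S^n$, put
\[
\rho(y)=\sup\{t\ge0:\nu(B(y,t))\ge Ht^n\}.
\]
The supremum is attained and is at most one. The function $\rho$ is upper semicontinuous, and
\begin{equation}\label{growth}
\nu(B(y,t))\le H\max(t,\rho(y))^n\qquad(t>0).
\end{equation}
Let $\nu_1$ and $\nu_2$ be the restrictions of $\nu$ to $\{\rho<r\}$ and $\{\rho\ge r\}$.

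A ball in $\bR^{n+1}$ of radius $t\ge r$ that meets $\{\rho<r\}$ has $\nu$-mass at most $H(2t)^n$. Summing (iii) over dyadic annuli therefore shows that $u(y)=\int\Psi(y,y')\,d\nu_1(y')$ is a bounded multiple of an $(r,\lceil s\rceil)$-smooth function. By (ii) and fact (a),
\begin{equation}\label{light}
\iint\Psi\,d\nu_1\,d\nu=\int u\,d\sigma+\int u\,d(\nu-\sigma)\lesssim r+r^{-s}e_s(\nu).
\end{equation}

If $\rho(y)\ge r$, then (iii), \eqref{growth} and $s\ge n$ give
\[
\int|\Psi(y,y')|\,d\nu(y')\lesssim\sum_{j\ge0}2^{-j}\frac{\nu(B(y,2^jr))}{(2^jr)^n}\lesssim\Big(\frac{\rho(y)}r\Big)^n\le\Big(\frac{\rho(y)}r\Big)^s.
\]
It remains to show that $\int\rho^s\,d\nu_2\lesssim e_s(\nu)$.

Apply Vitali's covering lemma to the balls $B(y,2\rho(y))$ with $\rho(y)\ge r$. We obtain finitely many disjoint balls $B(y_i,2\rho_i)$, where $\rho_i=\rho(y_i)$, such that each ball $B(y,2\rho(y))$ meets one with $\rho(y)\le2\rho_i$. For that index, $y\in B(y_i,6\rho_i)$. Put $m_i=\nu(B(y_i,\rho_i))\ge H\rho_i^n$. By \eqref{growth},
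\[
\int\rho^s\,d\nu_2\le2^s6^n\sum_i\rho_i^sm_i.
\]
Now test against the function in fact (b). By the choice of $H$,
\[
e_s(\nu)\gtrsim\sum_i\rho_i^s\big(m_i-\sigma(B(y_i,2\rho_i))\big)\ge\frac12\sum_i\rho_i^sm_i.
\]
Together with \eqref{light}, this proves the lemma.
\end{proof}

\begin{thm}\label{lower}
Let $n\ge2$ be even and $s\ge n$. Every $N$-rule $\mu$ satisfies
\[
\int_{S^n}e_s(\mu x)\,d\sigma(x)\ge c_{n,s}\,N^{-(s+1)/(n+1)}.
\]
\end{thm}

\begin{proof}
Let $\mu_w\ge0$ be the weight of $w$. By Lemma \ref{kernel}(i) and the Cauchy--Schwarz inequality,
\begin{align*}
\int_{S^n}\iint\Psi\,d(\mu x)\,d(\mu x)\,d\sigma(x)&=\sum_{w,w'}\mu_w\mu_{w'}\int\Psi(x,w^{-1}w'x)\,d\sigma(x)\\
&\gtrsim r^{-n}\sum_w\mu_w^2\ge\frac1{Nr^n}.
\end{align*}
Lemma \ref{energy} now yields, with $C=C(n,s)$,
\[
\frac1{Nr^n}\le Cr+Cr^{-s}\int e_s(\mu x)\,d\sigma(x).
\]
Take $r=cN^{-1/(n+1)}$, where $c\le1/2$ satisfies $Cc^{n+1}\le1/2$. The term $Cr$ is then at most half of the left side. Hence the integral is $\gtrsim r^{s-n}/N$, which is the asserted bound.
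\end{proof}

Formula \eqref{twosphere} follows from \eqref{volumetric} and Theorems \ref{grid} and \ref{lower}.

\begin{rem}\label{division}
Some condition on $n$ is needed in Theorem \ref{lower}. For $n=3$ or $7$, regard $S^n$ as the unit quaternions or octonions. Let $Z$ be a spherical $t$-design with $N=O(t^n)$ points \cite{BRV}, and let $\mu$ be uniform on the left multiplications by elements of $Z$. Right multiplication by $x$ is an isometry, so every orbit $Zx$ is again a $t$-design. By Jackson's approximation theorem, $e_s(\mu x)\lesssim N^{-s/n}$ for all $s>0$.
\end{rem}

\begin{rem}\label{words}
The following standard argument (compare \cite{LPS,PP}) explains why we do not use full lists of words. Fix $k$ rotations. Let $T$ average over them and their inverses, and let $\lambda$ be the norm of $T$ on functions of mean zero. If $p_{2j}$ is the return probability of simple random walk on the free group of rank $k$, every cap $B$ satisfies
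\[
p_{2j}\,\sigma(B)\le\langle T^{2j}1_B,1_B\rangle\le\sigma(B)^2+\lambda^{2j}\sigma(B).
\]
Shrinking $B$ and using Kesten's theorem \cite{Kes}, we get $\lambda\ge\sqrt{2k-1}/k>(2k)^{-1/2}$. So some nonconstant spherical harmonic $f$ satisfies $Tf=\lambda'f$ with $|\lambda'|>(2k)^{-1/2}$. The $N=(2k)^l$ words of length $l$ integrate $f$ with error $|\lambda'|^l|f(x)|$. When $f(x)\ne0$, this exceeds $N^{-1/2}$ by a power of $N$ as $l\to\infty$.
\end{rem}

\section{Rational rotations and Wasserstein distance}

The rules of Section 3 have unequal weights. For Lipschitz functions on $S^2$ we now dispense with them. Regard $S^2$ as the unit imaginary quaternions, and let
\[
\cO=\bZ^4\cup\big(\bZ^4+(\tfrac12,\tfrac12,\tfrac12,\tfrac12)\big)
\]
be the Hurwitz order, a lattice of covolume $1/2$. The number of $q\in\cO$ with $|q|^2=j$ is $24$ times the sum of the odd divisors of $j$, hence at most $24j\sum_{d\mid j}1/d$. For $R\ge1$ and an interval $J\subset(0,R^2]$ of length $|J|$, it follows that
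\begin{equation}\label{shell}
\#\{q\in\cO:|q|^2\in J\}\le24R^2\sum_{d\le R^2}\frac1d\Big(\frac{|J|}d+1\Big)\lesssim R^2\big(|J|+\log2R\big).
\end{equation}

We need the following consequence of \cite{Eic} and \cite{Del}, which also underlies \cite{LPS}. It will be used only for a thin layer near $|q|=R$.

\begin{thm}[Eichler, Deligne]\label{hecke}
Let $d(j)$ be the number of divisors of $j\ge1$. On the functions of mean zero in $L^2(S^2)$, the operator taking $f$ to $y\mapsto\sum_{q\in\cO,\,|q|^2=j}f(q^{-1}yq)$ has norm at most $24\,d(j)\sqrt j$.
\end{thm}

Fix $x\in S^2$. For $\psi:(0,\infty)\to[0,1]$ of bounded support, define
\[
\nu_{\psi,R}=\sum_{q\in\cO\setminus\{0\}}\psi(|q|^2/R^2)\,\delta_{qxq^{-1}}.
\]
For $0<\theta\le1$, call $\psi$ a \emph{$\theta$-bump} if it is supported in a subinterval of $[1/4,1]$ of length at most $\theta$ and satisfies $|\psi^{(i)}|\le C_i\theta^{-i}$ for all $i$, with fixed constants $C_i$.

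\begin{lem}\label{layer}
If $\psi$ is a $\theta$-bump, $R\ge1$ and $0<r\le\sqrt\theta/2$, then $E_{\nu_{\psi,R}}(r)\lesssim\theta^{-1/2}r^{-2}$.
\end{lem}

\begin{proof}
Write $\nu=\nu_{\psi,R}$. Decompose a quaternion as $q=q_1+q_2$, with $q_1$ in the span of $1,x$ and $q_2$ orthogonal to that span. Then $q_1$ commutes and $q_2$ anticommutes with $x$, so $|qxq^{-1}-x|=2|q_2|/|q|$. Consequently
\[
F(q):=\psi(|q|^2/R^2)K_r(qxq^{-1},x)=c_rr^{-2}h\Big(\frac{q_1}R,\frac{q_2}{Rr}\Big),
\]
where, for $u,v\in\bR^2$,
\[
h(u,v)=\psi\big(|u|^2+r^2|v|^2\big)\,\kappa\Big(\frac{4|v|^2}{|u|^2+r^2|v|^2}\Big).
\]
On the support of $h$ we have $|v|\le1/2$ and $|u|\asymp1$. For each $v$, the radius $|u|$ lies in an interval of length $O(\theta)$. Since $r^2\le\theta$, we also have $|\partial_u^\alpha\partial_v^\beta h|\le C_{\alpha,\beta}\theta^{-|\alpha|}$.

The function $(1-\theta^2\Delta_u)^2(1-\Delta_v)^2h$ is therefore bounded, radial in $u$, and supported in the same set. The Fourier transform of arc length on a circle of radius $\asymp1$ is $O((1+|\eta|)^{-1/2})$. Hence
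\[
|\widehat h(\eta_1,\eta_2)|\lesssim G(\eta_1,\eta_2):=\theta(1+|\eta_1|)^{-1/2}(1+\theta|\eta_1|)^{-4}(1+|\eta_2|)^{-4},
\]
and $\int G\lesssim\theta^{-1/2}$. Thus $|\widehat F(\xi)|\lesssim G_1(\xi):=R^4G(R\xi_1,Rr\xi_2)$. The function $G_1$ decreases along rays, and $\int G_1\lesssim\theta^{-1/2}r^{-2}$.

Let $a$ be a uniformly random unit quaternion, so that $y=axa^{-1}$ has law $\sigma$. Poisson summation gives
\[
K_r\nu(y)=\sum_{q\in\cO}F(a^{-1}q)=2\sum_{\xi\in\cO^*}\widehat F(a^{-1}\xi).
\]
The point $a^{-1}\xi$ is uniform on the sphere of radius $|\xi|$. Let $\bar G_1(t)$ be the mean of $G_1$ on the sphere of radius $t$; it is decreasing in $t$. For every $t>0$, there are $O(t^4)$ nonzero points of $\cO^*$ of norm at most $t$. Integrating over level sets, we obtain
\[
\|K_r\nu-2\widehat F(0)\|_{L^1(\sigma)}\lesssim\sum_{\xi\in\cO^*\setminus\{0\}}\bar G_1(|\xi|)\lesssim\int_{\bR^4}G_1\lesssim\theta^{-1/2}r^{-2}.
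\]
Replacing the constant $2\widehat F(0)$ by the mean $|\nu|$ costs at most a factor of two.
\end{proof}

For a finite signed measure $\nu$, let $\|\nu\|_*$ be the supremum of $\big|\int f\,d\nu-\nu(S^2)\int f\,d\sigma\big|$ over $1$-Lipschitz functions $f$. This is a seminorm. By Kantorovich--Rubinstein duality, it equals $\mathcal T_1(\nu)$ when $\nu$ is positive.

\begin{lem}\label{ball}
The measure $\nu_R=\sum_{q\in\cO,\,0<|q|\le R}\delta_{qxq^{-1}}$ satisfies $\|\nu_R\|_*\lesssim R^2$ for all $R>0$.
\end{lem}

\begin{proof}
We may assume $R\ge1$. First let $\psi$ be a $\theta$-bump with $\theta\ge R^{-8/7}$. By \eqref{shell}, $|\nu_{\psi,R}|\lesssim\theta R^4$. Let $r_0$ and $r_1$ be the largest dyadic scales not exceeding $\theta^{-3/4}R^{-2}/2$ and $\sqrt\theta/2$, respectively; then $r_0\le r_1$. Lemmas \ref{coupling} and \ref{layer} give
\begin{equation}\label{bump}
\|\nu_{\psi,R}\|_*\lesssim r_0\theta R^4+\theta^{-1/2}r_0^{-1}+\theta^{-3/2}\lesssim\theta^{1/4}R^2.
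\end{equation}

Fix a smooth nondecreasing $\beta$ equal to $0$ on $(-\infty,1/4]$ and to $1$ on $[1/2,\infty)$. Set
\[
\psi_0(t)=\beta(1-t)-\beta(1-2t),\qquad\psi_j(t)=\beta(2^j(1-t))-\beta(2^{j-1}(1-t))\quad(j\ge1).
\]
Each $\psi_j$ is a $2^{-j}$-bump. Let $j_0$ be the largest integer with $2^{-j_0}\ge R^{-8/7}$. For $t>0$, telescoping gives
\[
1_{(0,1]}(t)=\sum_{i\ge0}\psi_0(2^it)+\sum_{j=1}^{j_0}\psi_j(t)+\psi_*(t),
\]
where $0\le\psi_*\le1$ and $\psi_*$ is supported in $[1-R^{-8/7},1]$.

The $i$-th term of the first sum gives the measure $\nu_{\psi_0,R'}$ with $R'=2^{-i/2}R$, which vanishes if $R'<1$. By \eqref{bump}, the two sums contribute
\[
\lesssim R^2\sum_i2^{-i}+R^2\sum_j2^{-j/4}\lesssim R^2.
\]

The last measure $\nu=\nu_{\psi_*,R}$ involves at most $R^{6/7}+1$ values of $|q|^2$. By Theorem \ref{hecke} and the divisor bound, the operator
\[
Tf(y)=\sum_q\psi_*(|q|^2/R^2)f(q^{-1}yq)
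\]
has norm $\lesssim R^{15/8}$ on functions of mean zero. Since $K_r\nu-|\nu|=T(K_r(x,\cdot)-1)$ and $\|K_r(x,\cdot)\|_{L^2}\lesssim1/r$, we have $E_\nu(r)\lesssim R^{15/8}/r$. Lemma \ref{coupling}, with $r_0\asymp R^{-2}$ and $r_1=1/2$, yields
\[
\|\nu\|_*\lesssim R^{-2}R^4+R^{15/8}\log2R\lesssim R^2.\qedhere
\]
\end{proof}

\begin{thm}\label{rational}
For $R\ge1$, let $\Gamma_R$ be the set of rotations $x\mapsto qxq^{-1}$ with $q\in\cO$ and $0<|q|\le R$, each counted once. The uniform probability measure $\mu$ on $\Gamma_R$ satisfies
\[
\sup_{x\in S^2}W_1(\mu x,\sigma)\le C\,|\Gamma_R|^{-1/2}
\]
with an absolute constant $C$.
\end{thm}

\begin{proof}
Two nonzero quaternions give the same rotation exactly when they are real multiples of each other. Each element of $\Gamma_R$ thus comes from exactly two primitive vectors of the lattice $\cO$, both of length at most $R$. With $\mathrm{m}$ denoting the M\"obius function, inversion gives
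\[
2\sum_{w\in\Gamma_R}\delta_{wx}=\sum_{j\ge1}\mathrm{m}(j)\,\nu_{R/j}.
\]
Since $|\nu_R|=\pi^2R^4+O(R^3)$, comparing masses gives $2|\Gamma_R|=\pi^2R^4/\zeta(4)+O(R^3)$, so $|\Gamma_R|\asymp R^4$. By Lemma \ref{ball},
\[
W_1(\mu x,\sigma)\lesssim\frac1{|\Gamma_R|}\sum_{j\ge1}\frac{R^2}{j^2}\lesssim|\Gamma_R|^{-1/2}.
\]
None of the constants depends on $x$.
\end{proof}

\section{Conclusion}

One weighted list of $N$ rotations can turn every point of $S^n$ into a quadrature rule of optimal order, simultaneously for all smoothness exponents $s<n$. For even $n$, no positively weighted list can do so for any $s>n$, and on $S^2$ the best order is given by \eqref{twosphere}. For Lipschitz functions on $S^2$, the rational rotations of bounded height attain the volumetric bound with equal weights.

Three cases remain open. At $s=n$, the estimates \eqref{master} and \eqref{meanD} give $O(N^{-1}\log N)$, against the lower bound of order $N^{-1}$. For even $n\ge4$ and $s>n$, we have not determined the exact exponent. For odd $n\ge5$ other than $7$, we do not know whether the order $N^{-s/n}$ can be attained for some $s>n$.

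\end{document}
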